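# Level mappings and the cost of modular completeness proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drabent's method for proving completeness of a logic program checks each procedure separately, against a level mapping chosen for the whole program. We ask whether something shorter can replace the level mapping. We consider ground programs over $N$ atoms, with two procedures defining $N/2$ atoms each, in which every atom has a proof tree of height at most $d$. A level mapping then takes $\log d$ bits per atom. We determine the worst case cost of the best modular proof method, up to a factor that tends to 1 as $d$ grows. For programs with at most one atom in each clause body it is $\min(\log d,\frac12\log N)$ bits per atom. So level mappings are asymptotically optimal up to height $\sqrt N$, and above this height the optimal cost stops growing. If two body atoms are allowed, level mappings are asymptotically optimal throughout.

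## 1. Introduction

This paper studies how much information two procedures must share, if the completeness of a definite program is to be proved by examining them separately.

Drabent [2016] presents sufficient conditions for correctness, semi-completeness and completeness. In his discussion of the granularity of proofs (Sect. 9) he points out a difference between them. The first two need only a specification, and are then checked clause by clause, or procedure by procedure. A completeness proof also needs a level mapping or a termination proof, and these concern the entire program. This difference is one of his motivations for introducing semi-completeness.

Over a finite Herbrand base the difference can be measured. A specification takes one bit per atom. A level mapping with $d$ values takes $\log d$ bits per atom. It is not clear that the latter cost is necessary. The procedures could share any other kind of annotation, and check it in an arbitrarily complicated way.

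We settle this question asymptotically, for ground programs with two procedures defining equally many atoms (Th. 2.5). For binary programs there is a threshold. When proof trees have height at most $\sqrt N$, where $N$ is the number of atoms, no method improves on level mappings by a constant factor. For greater heights it is better to summarize one of the procedures, and no method improves on that by a constant factor. With two atoms in clause bodies the threshold disappears.

The main work is the lower bound for binary programs. The closest earlier results, due to Raz and Spieker [1995] and Zhang [2026], are stated in terms of communication complexity. In our setting they concern programs forming a single chain of height $N$. Sect. 5 explains why bounds for single chains miss the right answer by a factor of at least two below the threshold.

*Preliminaries.* We use the terminology of [Apt 1997]. A specification is a subset $S$ of the Herbrand base $\mathcal{HB}$. A program $P$ is *complete* w.r.t. $S$ if $S$ is included in its least Herbrand model. An atom is *covered* by $P$ w.r.t. $S$ if it is the head of a ground clause instance whose body atoms are in $S$. A program is *binary* if each clause body has at most one atom. Logarithms are to base 2.

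The method under study is the following [Drabent 2016, Th. 5.10]; it goes back to [Deransart and Małuszyński 1993].

> Let $|\ |\colon S\to\mathbb N$. Assume that each $H\in S$ is the head of a ground instance of a clause of $P$ in which every body atom $B$ satisfies $B\in S$ and $|B|<|H|$. Then $P$ is complete w.r.t. $S$.

Such an atom $H$ is called *recurrently covered*.

*Organization of the paper.* Sect. 2 defines modular methods and states the main result. Sect. 3 reduces the case of binary programs to a counting theorem, which is proved in Sect. 4. Related work, remarks and conclusions follow. The appendix deals with longer clause bodies.

## 2. Modular proof methods

This section formalizes proofs which treat procedures separately, and presents two methods of this kind.

Let $N=2n$, $X=\{p(1),\ldots,p(n)\}$, $Y=\{q(1),\ldots,q(n)\}$, and $\mathcal{HB}=X\cup Y$. Programs are sets of ground clauses over these atoms. We write $P=P_p\cup P_q$, where $P_p$ and $P_q$ are the procedures for $p$ and $q$. The specification is always $\mathcal{HB}$, so "complete" means that every atom is derivable. The **height** of a complete program is the least $d$ with $T_P^d(\emptyset)=\mathcal{HB}$. It is at most $N$.

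**Definition 2.1.** A **modular method** consists of a finite set $\Gamma$ of *annotations* and, for each $\gamma\in\Gamma$, a set $\mathcal P_\gamma$ of procedures for $p$ and a set $\mathcal Q_\gamma$ of procedures for $q$. It *accepts* $P$ if $P_p\in\mathcal P_\gamma$ and $P_q\in\mathcal Q_\gamma$ for some $\gamma$. It is *sound* if it accepts only complete programs. Its **cost** is $(\log|\Gamma|)/N$.

By $c_k(N,d)$ we denote the least cost of a sound modular method that accepts every complete program of height at most $d$ with at most $k$ atoms in each clause body.

Thus the cost is the length of an annotation, in bits per atom. The annotation may be chosen with full knowledge of the program. Nothing is assumed about its form, or about the difficulty of checking it.

**Example 2.2.** Take $n=2$ and the procedures

$$
\begin{array}{ll}
P_p=\{\,p(1)\gets q(1).\ \ p(2)\gets q(2).\,\}, & P_q=\{\,q(1)\gets p(2).\ \ q(2).\,\},\\
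P'_p=\{\,p(1)\gets q(2).\ \ p(2)\gets q(1).\,\}, & P'_q=\{\,q(2)\gets p(2).\ \ q(1).\,\}.
\end{array}
$$

Both $P_p\cup P_q$ and $P'_p\cup P'_q$ are complete. Program $P_p\cup P'_q$ is not, although it covers every atom. So a sound method cannot accept the first two programs with the same annotation.

**Proposition 2.3 (Level mappings).** *For every $k$, $c_k(N,d)\le\log d$.*

*Proof.* The annotations are the $d^N$ mappings from $\mathcal{HB}$ to $\{1,\ldots,d\}$. A procedure passes the check when it recurrently covers its own atoms. This is sound by the theorem quoted above. A program of height at most $d$ is accepted with $|H|=\min\{i\mid H\in T_P^i(\emptyset)\}$. ∎

**Proposition 2.4 (Summaries).** *For every $d$, $c_1(N,d)\le\frac12\log N$.*

*Proof.* An annotation is a program $G$ which contains, for each $x\in X$, exactly one clause: the fact $x$, or $x\gets y$ with $y\in Y$. There are $(n+1)^n\le N^{N/2}$ annotations. The check for $p$ is $P_p\models G$. The check for $q$ is that $G\cup P_q$ is complete. Soundness is immediate.

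Let $P$ be complete and binary. For each atom choose a clause that recurrently covers it, under the level mapping of the previous proof. From $x\in X$ follow the chosen clauses until a fact or an atom $y\in Y$ is reached. Put $x$, respectively $x\gets y$, into $G$. Then $P_p\models G$, and $G\cup P_q$ recurrently covers all atoms under the same mapping. ∎

Our main result says that these two methods are asymptotically optimal.

**Theorem 2.5 (Cost of modular proofs).** *For each $\varepsilon>0$ there exists $d_0$ such that, whenever $d_0\le d\le N$,*

1. $(1-\varepsilon)\min(\log d,\tfrac12\log N)\ \le\ c_1(N,d)\ \le\ \min(\log d,\tfrac12\log N)$,
2. $(1-\varepsilon)\log d\ \le\ c_k(N,d)\ \le\ \log d$ *for every $k\ge2$.*

The upper bounds have just been shown. The lower bound in (1) is proved in the next two sections, and that in (2) in the appendix.

## 3. Binary programs

Here we translate soundness into a property of sets of matchings, and derive Th. 2.5(1) from a bound on the size of such sets.

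Let $X,Y$ be any disjoint finite sets of *vertices*. A *matching* is a set of arcs no two of which share a vertex.

**Definition 3.1.** An **acyclic rectangle** is a product $A\times B$, where $A$ is a set of matchings included in $X\times Y$, $B$ is a set of matchings included in $Y\times X$, and $a\cup b$ has no directed cycle for any $a\in A$, $b\in B$.

For a pair $(a,b)$ from such a rectangle, the graph $a\cup b$ splits $X\cup Y$ into directed paths. An isolated vertex counts as a path. We call $(a,b)$ an **$m$-pair** if there are exactly $m$ paths.

**Theorem 3.2 (Size of rectangles).** *For each $\varepsilon>0$, all sufficiently large $N$, and all $m$ with $1\le m\le N$, the number of $m$-pairs in an acyclic rectangle on $N$ vertices is at most*

$$
2\cdot4^N\,(N/m)^{\varepsilon N}\,\max\bigl(m,\,N^{1/2+\varepsilon}\bigr)^{N-m}.
$$

The two arguments of $\max$ correspond to the two methods of Sect. 2. Fixing levels with $m$ vertices each leaves about $m$ choices for each arc. Fixing $a$ leaves about $N$ choices for every second arc.

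*Proof of the lower bound in Th. 2.5(1).* Let $X,Y$ be as in Sect. 2. For matchings $a\subseteq X\times Y$ and $b\subseteq Y\times X$, let $P_{a,b}$ contain a clause $u\gets u'$ for each arc $(u,u')\in a\cup b$, and a fact for each vertex without an outgoing arc. Its procedure $p$ depends only on $a$, and its procedure $q$ only on $b$.

The program is complete iff $a\cup b$ is acyclic, and then its height is the greatest number of vertices on a path. So for each annotation of a sound method, the pairs $(a,b)$ whose programs are accepted with it form an acyclic rectangle.

Assume first that $d\le\sqrt N$. Put $h=\lfloor d/2\rfloor$, $m=\lceil n/h\rceil$ and $D=N/m$. Then $h\le D\le d$. There are $n!^2$ ways to list all the atoms as $x_1,y_1,\ldots,x_n,y_n$ with $x_i\in X$, $y_i\in Y$. Cutting a list after every $2h$ atoms gives an $m$-pair whose program has height at most $d$. Each pair arises from at most $m!$ lists. Hence the method must accept the programs of at least

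$$
n!^2/m!\ \ge\ N^{N-m}/6^N
$$

$m$-pairs.

Apply Th. 3.2 with some $\varepsilon<1/4$. As $D\le\sqrt N$,

$$
N/\max(m,N^{1/2+\varepsilon})=\min(D,N^{1/2-\varepsilon})\ge D^{1-2\varepsilon}.
$$

Therefore

$$
|\Gamma|\ \ge\ \frac{D^{(1-2\varepsilon)(N-m)-\varepsilon N}}{2\cdot24^N},
$$

and the cost is at least $(1-3\varepsilon-1/D)\log D-5$. For sufficiently large $d$ this is at least $(1-4\varepsilon)\log d$.

For $d>\sqrt N$ we use $c_1(N,d)\ge c_1(N,\lfloor\sqrt N\rfloor)$. As $\varepsilon$ was arbitrary, the bound follows. ∎

## 4. The size of acyclic rectangles

This section proves Th. 3.2. We show that each pair has a short description of one of two kinds. Either a few arcs suffice to recover the order of each path from its set of vertices, or many arcs can be contracted and later put back at little cost.

Fix $N\ge4$ and $m$. For $v\le N$, let $f(v)$ be the greatest number of $m$-pairs in an acyclic rectangle on $v$ vertices, where $X$ and $Y$ may differ in size. For $v<m$ we put $f(v)=0$.

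Consider an acyclic rectangle $A\times B$ on $v$ vertices, and fix linear orders of the vertices and of all possible arcs. The notions below are introduced for $B$. Exchanging the roles of $A,X$ and $B,Y$ gives their counterparts for $A$.

### 4.1 Guards

A set $W\subseteq Y\times X$ **excludes** an arc $e\in Y\times X$ if no member of $B$ includes $W\cup\{e\}$. A superset of $W$ excludes everything that $W$ does. A subset of a matching $b\in B$ excludes no arc of $b$.

Let $\omega=(a,b)\in A\times B$. A **back arc** of $\omega$ is an arc $(y,x)\in Y\times X$ such that $x$ precedes $y$ on one of the paths of $\omega$. Its *interior* is the set of arcs of $b$ on the subpath from $x$ to $y$. This subpath begins and ends with an arc of $a$, so the interior touches neither $x$ nor $y$. We use two facts.

- **(F1)** A back arc is excluded by its interior. Otherwise some $b'\in B$ would contain the arc and its interior, and $a\cup b'$ would have a cycle.
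- **(F2)** A back arc is excluded by any arc of $b$ that shares a vertex with it. This holds because the back arc is not in $b$, and the members of $B$ are matchings.

Cut each path of $\omega$, starting from its beginning, into **$s$-blocks** of $s$ consecutive vertices. The last block of a path may be shorter. A back arc is *$s$-local* if both its ends are in one $s$-block.

**Definition 4.1.** A **$B$-guard** of $\omega$ at scale $s$ is a subset of $b$ that excludes all $s$-local back arcs of $\omega$.

The empty set is a guard at scale 1. By (F1), $b$ is a guard at every scale.

**Lemma 4.2.** *Within $A\times B$, the order of an $s$-block is determined by its set of vertices, an $A$-guard at scale $s$, and a $B$-guard at scale $s$.*

*Proof.* Consider the graph on the vertices of the block which consists of the arcs of $X\times Y$ not excluded by the $A$-guard, and the arcs of $Y\times X$ not excluded by the $B$-guard. It contains the arc from each vertex of the block to the next one. It contains no arc from a later vertex to an earlier one. So the order of the block is its unique topological order. ∎

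**Lemma 4.3.** *Let $s\ge N$. The number of $m$-pairs that have an $A$-guard and a $B$-guard at scale $s$, each of size at most $\delta N$, is at most*

$$
4^N(N/m)^{2\delta N}m^{v-m}.
$$

*Proof.* At this scale the blocks are whole paths. Describe a pair by:

- the set of first vertices of its paths (at most $2^N$ choices),
- the set $U$ of targets of the arcs of both guards (at most $2^N$ choices),
- the source of each of these arcs (at most $N^{|U|}$ choices),
- for each remaining vertex, the first vertex of its path ($m^{v-m-|U|}$ choices).

This determines both guards. It also determines the partition into paths, since a vertex of $U$ lies on the path of its predecessor. By Lemma 4.2 it determines the pair. The bound follows from $|U|\le2\delta N$. ∎

### 4.2 Constructing a guard

We need the expectation threshold theorem, in the following form. A *$\rho$-random* subset contains each element independently with probability $\rho$.

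**Theorem 4.4** [Park and Pham 2024]. *There is an absolute constant $K$ with the following property. Let $\mathcal F$ be a family of subsets of a set $E$, closed under supersets, where $|E|\le N$ and $N\ge2$. Assume that a $\rho$-random subset of $E$ belongs to $\mathcal F$ with probability less than $1/2$. Then there is a family $\mathcal T$ of subsets of $E$ such that each member of $\mathcal F$ includes a member of $\mathcal T$, and*

$$
\sum_{T\in\mathcal T}\kappa^{|T|}\le\tfrac12,\qquad\text{where }\kappa=\frac{\rho}{K\log N}.\tag{$*$}
$$

Note that $(*)$ implies $\emptyset\notin\mathcal T$. From now on $\rho=1/\log^2N$, so $1/\kappa=K\log^3N$.

Let $Z\subseteq b\in B$ and $e\in Y\times X$. Consider the family of those $R\subseteq b\setminus Z$ for which $Z\cup R$ excludes $e$. We call $e$ **open** for $(b,Z)$ if a $\rho$-random subset of $b\setminus Z$ belongs to this family with probability less than $1/2$. In this case fix a family $\mathcal T(b,Z,e)$ given by Th. 4.4. It is important that neither openness nor $\mathcal T(b,Z,e)$ depends on $a$.

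Given $\omega=(a,b)$, the **marking process** at scale $s$ starts with $Z_0=\emptyset$ and performs rounds $i=1,2,\ldots$ as follows.

1. If no $s$-local back arc of $\omega$ is open for $(b,Z_{i-1})$, stop. Otherwise let $e_i$ be the least such arc.
2. Choose, by a fixed rule, a set $T_i\in\mathcal T(b,Z_{i-1},e_i)$ included in the interior of $e_i$. Such a set exists by (F1).
3. Obtain $Z_i$ from $Z_{i-1}$ by adding $T_i$ and the at most two arcs of $b$ that share a vertex with $e_i$.

The sets $T_i$ are nonempty and pairwise disjoint, so the process stops. Their union $T$ is called its *result*.

**Lemma 4.5.** *Let $T$ be the result of the marking process at scale $s$. Then*

1. *no arc of $T$ shares a vertex with any $e_i$,*
2. *$\omega$ has a $B$-guard at scale $s$ of size at most $3|T|+10N/\log N$.*

*Proof.* (1) For $j<i$ we have $T_j\subseteq Z_{i-1}$. As $e_i$ is open for $(b,Z_{i-1})$, by (F2) it shares no vertex with $T_j$. The set $T_i$ lies in the interior of $e_i$. For $j>i$, the set $T_j$ is disjoint from $Z_i$, which contains all the arcs of $b$ touching $e_i$.

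(2) Let $Z$ be the last of the sets $Z_i$. There are at most $|T|$ rounds, so $|Z|\le3|T|$. Let $R$ be the union of $g=\lceil2\log N\rceil+2$ independent $\rho$-random subsets of $b\setminus Z$.

No $s$-local back arc is open for $(b,Z)$. So the probability that $Z\cup R$ fails to exclude one of them is at most $N^22^{-g}\le1/4$. By Markov's inequality, $|R|>2g\rho N$ with probability at most $1/2$. Hence $Z\cup R$ is a guard for some $R$ with $|R|\le2g\rho N\le10N/\log N$. ∎

### 4.3 Contraction

By Lemma 4.5, if there is no small guard then $T$ is large. We now show how to remove $T$ without losing much information.

Let $T$ be a subset of some member of $B$. Call a vertex *surviving* if no arc of $T$ touches it. For $a\in A$, let $a/T$ consist of the arcs $(x,y)\in X\times Y$ between surviving vertices such that $a\cup T$ has a path from $x$ to $y$. These paths are maximal in $a\cup T$, so $a/T$ is a matching. The product

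$$
\{\,a/T\mid a\in A\,\}\times\{\,b\setminus T\mid T\subseteq b\in B\,\}\tag{$**$}
$$

is an acyclic rectangle on the $v-2|T|$ surviving vertices, because a cycle in $(a/T)\cup(b\setminus T)$ would expand to a cycle in $a\cup b$.

For $\omega=(a,b)$ with $T\subseteq b$, put $\omega/T=(a/T,\,b\setminus T)$. Its paths are obtained from those of $\omega$ by deleting the vertices of $T$. If $T$ is the result of the marking process then no path disappears, by Lemma 4.5(1). So in this case an $m$-pair contracts to an $m$-pair.

The next lemma is the central step. It combines a guard for $A$ at one scale with the marking process for $B$ at a larger scale.

**Lemma 4.6.** *Let $s,\lambda,t$ be positive integers. Consider the $m$-pairs that have an $A$-guard at scale $s$ of size at most $z$, and for which the marking process at scale $\lambda s$ has a result of size $t$. Their number is at most*

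$$
16^N\,N^{t+z}\,(\lambda^2/\kappa)^t\,f(v-2t).
$$

*Proof.* We describe such a pair $\omega=(a,b)$ by six items, and count the choices for each item given the previous ones.

(a) *The result $T$.* There are at most $2^NN^t$ choices: a set of sources, and a target for each.

(b) *The pair $\omega/T$.* It is an $m$-pair of the rectangle $(**)$, so there are at most $f(v-2t)$ choices. Items (a) and (b) determine $b$, and the sequence of surviving vertices on each path.

(c) *The length of each path, and the positions on it taken by surviving vertices.* List the paths in the order of their first surviving vertices. Two bits per position suffice, so there are at most $4^N$ choices. Now the exact position of every surviving vertex is known.

(d) *The sequence $T_1,T_2,\ldots$* We claim that (a)–(c) and $T_1,\ldots,T_{i-1}$ determine $Z_{i-1}$ and $e_i$. By induction they determine $e_1,\ldots,e_{i-1}$, and hence $Z_{i-1}$.

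By Lemma 4.5(1), both ends of $e_i$ survive. So $e_i$ is the least arc open for $(b,Z_{i-1})$ among the $\lambda s$-local back arcs *with surviving ends*. These arcs are known from (c), and openness depends only on $b$ and $Z_{i-1}$. This proves the claim.

Thus the family from which $T_i$ is taken is determined by the preceding data. By $(*)$ and induction on $r$, the sum of $\kappa^{|T_1|+\cdots+|T_r|}$ over all possible initial sequences $T_1,\ldots,T_r$ is at most $2^{-r}$. Each complete sequence contributes $\kappa^t$ to one of these sums. So there are at most $\kappa^{-t}\sum_{r\ge1}2^{-r}=\kappa^{-t}$ choices.

The set $T_i$ lies in the $\lambda s$-block containing $e_i$. Hence the $\lambda s$-block of every vertex is now known.

(e) *The $s$-block of each of the $2t$ vertices of $T$.* A $\lambda s$-block consists of at most $\lambda$ $s$-blocks, so there are at most $\lambda^{2t}$ choices.

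(f) *An $A$-guard at scale $s$ of size at most $z$.* There are at most $2^NN^z$ choices.

These items determine the vertex set of each $s$-block, and its place on its path. We have an $A$-guard at scale $s$, and $b$ is a $B$-guard. By Lemma 4.2 the order of each block is determined, and so is $\omega$. Multiplying the numbers of choices gives the bound. ∎

### 4.4 Proof of Theorem 3.2

Choose an integer $L\ge2$ such that $\delta=1/L$ satisfies $4\delta\le\varepsilon$. Put

$$
\lambda=\lceil N^\delta\rceil,\qquad \eta_j=\delta^{L+1-j}\quad(j=0,\ldots,L).
$$

Below, $N$ is sufficiently large in terms of $L$ only.

Call a pair *$j$-guarded* if it has an $A$-guard and a $B$-guard at scale $\lambda^j$, each of size at most $\eta_jN$. Every pair is $0$-guarded. As $\lambda^L\ge N$ and $\eta_L=\delta$, Lemma 4.3 bounds the number of $L$-guarded $m$-pairs by $Cm^{v-m}$, where

$$
C=4^N(N/m)^{2\delta N}.
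$$

Every other $m$-pair is, for some $j<L$, $j$-guarded but not $(j+1)$-guarded. Assume that the missing guard is the one for $B$; the other case is symmetric. Let $t$ be the size of the result of the marking process at scale $\lambda^{j+1}$. Lemma 4.5(2) gives $3t+10N/\log N>\eta_{j+1}N$, hence

$$
t\ \ge\ \eta_{j+1}N/4\ \ge\ \delta^LN/4 .
$$

So the $A$-guard at scale $\lambda^j$ has size at most $\delta\eta_{j+1}N\le4\delta t$.

Apply Lemma 4.6 with $z=4\delta t$, and use $\lambda\le2N^\delta$. There are $2L$ choices of $j$ and of the side. So the number of these pairs with a given $t$ is at most

$$
2L\cdot16^N\,(4K\log^3N)^t\,N^{(1+6\delta)t}f(v-2t)\ \le\ N^{(1+7\delta)t}f(v-2t).
$$

The inequality holds for large $N$ because $N\le4t/\delta^L$. We have shown that for all $v$ with $m\le v\le N$,

$$
f(v)\ \le\ Cm^{v-m}+\sum_{t\ge1}N^{(1+7\delta)t}f(v-2t).
$$

Let $M=\max(m,N^{1/2+4\delta})$. We prove $f(v)\le2CM^{v-m}$ by induction on $v$. This is trivial for $v<m$. For $v\ge m$, we have $M^2\ge N^{1+8\delta}$ and $N^\delta\ge3$, so

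$$
f(v)\ \le\ CM^{v-m}\Bigl(1+2\sum_{t\ge1}N^{-\delta t}\Bigr)\ \le\ 2CM^{v-m}.
$$

The case $v=N$ is Th. 3.2. ∎

## 5. Related work

*Proof methods.* Drabent [2016, Appendix A], following Deransart and Małuszyński [1993], shows that a suitable specification and level mapping exist for every complete program. He does not consider their size. Modular termination proofs [Apt and Pedreschi 1994; Bossi et al. 2002] simplify level mappings by using a hierarchy of modules. Our lower bounds concern mutually recursive procedures, where no such hierarchy exists.

*Communication complexity.* A modular method is a nondeterministic two-party protocol. Raz and Spieker [1995] studied the problem of certifying that two perfect matchings on $n+n$ vertices form a Hamiltonian cycle, and proved a lower bound of $\Omega(n\log\log n)$ bits. See [Kluk and Nederlof 2025] for applications. Zhang [2026] established the order $n\log n$. His argument, a recurrence on $n$, gives the constant $2/5$. Deleting the arc that enters a fixed vertex turns Hamiltonian cycles into 1-pairs, so the case $m=1$ of Th. 3.2 gives the optimal constant 1.

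Th. 2.5 needs a different range, with $m$ at least about $\sqrt N$. A bound for single chains can be applied to height $d$ by splitting the atoms into fixed groups of size $d$, with a chain in each. But such programs have summaries of cost $\frac12\log d$, so this reduction cannot show that level mappings are optimal. In our lower bound the short chains may be drawn from all the atoms. We know of no earlier sharp bound in terms of height.

*Other sources.* Logarithmic lower bounds for certifying acyclicity are known when every vertex is checked separately [Korman et al. 2010; Göös and Suomela 2016]. They do not apply here, as each of our checks sees half of the program. Guards play the role of the small fingerprints in the counting method of Kleitman and Winston [1982]. The argument in the appendix is a variant of the fooling set technique. Fooling sets that encode an order of dependencies were used by Geffert and Okhotin [2014] for alternating automata.

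## 6. Remarks

*Termination.* Drabent's other route to completeness is to prove semi-completeness and termination [Drabent 2016, Prop. 5.4]. A modular proof along this route is no cheaper. Every program used in our lower bounds, including those that combine procedures of two different programs, has exactly one clause for each atom. Such a program covers $\mathcal{HB}$, and it is complete iff all its ground queries terminate. So the same lower bounds hold for modular termination proofs, on programs whose correctness and semi-completeness need no annotation at all.

*Scope.* The bounds are for the worst case. They do not prevent a regular program from having a level mapping given by a short formula. On the other hand, they apply to every way of encoding annotations, formulae included. They also apply to methods which divide the two procedures into smaller units, since such a method is a special case of Df. 2.1.

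*Future work.* We have not determined the lower order terms, nor the cost for small constant heights. Another open case is that of binary programs with $r\ge3$ procedures of equal size, at heights above $\sqrt N$. Summarizing all procedures but one costs about $(1-1/r)\log N$ bits per atom. It would be interesting to know whether the threshold moves to $N^{1-1/r}$.

## 7. Conclusions

For ground programs with two procedures defining $N/2$ atoms each, we determined asymptotically how far Drabent's method for completeness can be shortened while remaining modular. For binary programs, its $\log d$ bits per atom are necessary up to height $\sqrt N$. Above this height $\frac12\log N$ bits per atom are necessary and sufficient. When clause bodies may contain two atoms, no constant factor can be saved at any large height.

## Appendix. Clauses with two body atoms

Here we prove the lower bound in Th. 2.5(2). It suffices to consider $k=2$. For $d\le\sqrt N$ the bound follows from part (1). So let $\sqrt N<d\le N$, with $N$ large, and put

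$$
\ell=\lceil\log N\rceil,\qquad h=\lfloor d/\ell^2\rfloor,\qquad w=\Bigl\lfloor\frac{n}{h(\ell+1)}\Bigr\rfloor,\qquad u=\ell w .
$$

As $N$ grows, $w$ tends to infinity and $hu=(1-o(1))n$, uniformly in $d$. In each of $X,Y$ fix $hu$ *main* atoms and $h(w-1)$ *auxiliary* atoms. The remaining atoms will be facts.

A *layout* is a pair of ordered partitions $X_1,\ldots,X_h$ and $Y_1,\ldots,Y_h$ of the main atoms of $X$ and $Y$ into *layers* of size $u$. For each layout we fix a program with one clause for each atom, as follows.

Split each layer into $w$ chains of $\ell$ atoms. Make the last atoms of these chains the leaves of a balanced binary tree, whose $w-1$ inner nodes are auxiliary atoms with the same predicate symbol. The body of the clause for an auxiliary atom consists of its two children. The body of the clause for a main atom of $X_j$ consists of

- its predecessor in its chain or, if it is the first in the chain, the root of the tree of $X_{j-1}$ (the root is omitted for $j=1$), and
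- its *partner*, given by a bijection from $X_j$ to $Y_j$.

The clauses for $Y_j$ are built in the same way, using the tree of $Y_{j-1}$ and partners in $X_{j-1}$. Atoms of $Y_1$ have no partners.

A branch of a proof tree passes the layers in the order $X_h,Y_h,X_{h-1},\ldots,Y_1$, possibly skipping some. It contains at most $2\ell$ atoms of each layer and its tree. So the program is complete, with height at most $4h\ell\le d$.

Assume that the programs for layouts $(X_j,Y_j)_j$ and $(X'_j,Y'_j)_j$ are accepted with the same annotation. Combine procedure $p$ of the first with procedure $q$ of the second. By soundness the result is complete. As it has one clause for each atom, the atoms can be ordered so that body atoms precede heads. Due to the chains and trees, in this order all of $X_j$ precedes all of $X_{j+1}$, and all of $Y'_j$ precedes all of $Y'_{j+1}$.

Let $y\in Y_j\cap Y'_i$. We show that $i\le j+1$; we may assume $i\ge3$. Atom $y$ is the partner of some $x\in X_j$, so it precedes $x$. The $(i-2)u$ atoms of $Y'_2,\ldots,Y'_{i-1}$ precede $y$, and so do their partners, which are distinct main atoms of $X$. But fewer than $ju$ main atoms of $X$ precede $x$. Hence $i-2<j$.

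Similarly, let $x\in X_i\cap X'_j$. We show that $i\le j+1$; we may assume $j<h$. Atom $x$ is the partner of some $y\in Y'_{j+1}$. The $(i-1)u$ partners of the atoms of $X_1,\ldots,X_{i-1}$ precede $x$, and hence $y$. Fewer than $(j+1)u$ main atoms of $Y$ precede $y$. Hence $i-1<j+1$.

Exchanging the two layouts gives the opposite inequalities. So the layer numbers of each main atom in the two layouts differ by at most one, and an annotation serves at most $3^{2hu}$ layouts. The number of layouts is

$$
\bigl((hu)!/u!^h\bigr)^2\ \ge\ (h/3)^{2hu}.
$$

Therefore

$$
c_2(N,d)\ \ge\ \frac{2hu}{N}\log\frac h9\ =\ (1-o(1))\log d,
$$

since $\log h=\log d-O(\log\log N)$ and $\log d>\frac12\log N$. ∎

## References

K. R. Apt. 1997. *From Logic Programming to Prolog.* Prentice Hall.

K. R. Apt and D. Pedreschi. 1994. Modular termination proofs for logic and pure Prolog programs. In *Advances in Logic Programming Theory.* Oxford University Press.

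A. Bossi, N. Cocco, S. Etalle, and S. Rossi. 2002. On modular termination proofs of general logic programs. *Theory and Practice of Logic Programming* 2, 3.

P. Deransart and J. Małuszyński. 1993. *A Grammatical View of Logic Programming.* MIT Press.

W. Drabent. 2016. Correctness and completeness of logic programs. *ACM Transactions on Computational Logic* 17, 3. Numbering as in arXiv:1412.8739.

V. Geffert and A. Okhotin. 2014. Transforming two-way alternating finite automata to one-way nondeterministic automata. In *Proc. MFCS 2014.*

M. Göös and J. Suomela. 2016. Locally checkable proofs in distributed computing. *Theory of Computing* 12.

D. J. Kleitman and K. J. Winston. 1982. On the number of graphs without 4-cycles. *Discrete Mathematics* 41.

K. Kluk and J. Nederlof. 2025. Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width. arXiv:2512.23121.

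A. Korman, S. Kutten, and D. Peleg. 2010. Proof labeling schemes. *Distributed Computing* 22.

J. Park and H. T. Pham. 2024. A proof of the Kahn–Kalai conjecture. *Journal of the American Mathematical Society* 37.

R. Raz and B. Spieker. 1995. On the "log rank"-conjecture in communication complexity. *Combinatorica* 15, 4.

Z. Zhang. 2026. Settling nondeterministic communication complexity of graph connectivity. arXiv:2610.32346.
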